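# Reserve Capacity for Selfish and Stackelberg Routing with Horizontal Queues

Claude

*Autonomous unpublished manuscript*

***Abstract*— With horizontal queues, a congested link carries less than its capacity, so a demand that fits in a network may have no equilibrium. We ask how much reserve capacity guarantees an equilibrium between one origin and one destination, and how much of this reserve a leader saves by routing a fraction α of the demand. The answer depends on the mean free-flow detour D needed to use the capacity, and on a profile g that bounds how fast outflow falls with delay.**

**Without a leader, we obtain the exact worst-case reserve from the renewal function of g. It is the same on arbitrary networks as on parallel ones. With a leader, topology matters. For log-convex g with finite initial slope −1/θ, we obtain the exact reserve on series-parallel networks. For fixed α and D → 0, it falls from √(2D/θ) at α = 0 to (1−α)D/(αθ) at α > 0. On arbitrary networks, if only links used by followers can be congested, it stays asymptotically between 1/8 and √2 times √((1−α)D/θ).**

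## I. Introduction

### A. Motivation and related work

In routing games with horizontal queues, the latency of a congested link increases as its flow decreases. Krichene et al. [8] introduced this model on parallel networks. They showed that a Nash equilibrium exists only up to a maximum demand $r^{\rm NE}(N)$, and they found an optimal Stackelberg strategy. Jebbari et al. [7] expressed the Stackelberg threshold through the maximum demands $r^{\rm NE}(k)$ of the $k$ fastest links. Bıyık et al. [3] extended the parallel model to mixed autonomy.

The maximum demand is smaller than the capacity of the network. Selfish players accept a slow route only when the fast routes are congested, and congestion destroys throughput. This suggests the question studied here: *how large can the gap between capacity and maximum demand be, and how much of it does compliance recover?* Toso et al. [14] observe unserved demand in a dynamic two-route model. For horizontal queues, we know of no earlier bound on the gap, and of no existence criterion for arbitrary networks.

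The closest bounds concern non-decreasing latencies. Roughgarden and Tardos [13] compare an equilibrium with an optimal flow of larger value. Roughgarden [11] shows that the worst-case price of anarchy does not depend on topology, Correa et al. [6] add hard capacities, and Benita et al. [2] refine the bounds using differences in free-flow latency. Bonifaci et al. [4] show that a leader can be much less effective on general networks than on parallel ones. In these models, a queue does not reduce the capacity of its link.

This article makes three contributions.

1. For every network and profile, we give a criterion for the existence of a Nash equilibrium, together with a latency bound. Parallel networks show that the criterion is sharp (Theorems 1 and 2).
2. For log-convex profiles, we compute the exact worst-case reserve on series-parallel networks at every compliance rate $\alpha<1$ (Theorem 3).
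3. For log-convex profiles with finite initial slope and for small detours, we determine the reserve on arbitrary networks up to an absolute constant factor (Theorem 4). Its lower bound assumes that the leader cannot jam a link alone.

### B. Organization of the article

Section II gives the model. Section III treats Nash equilibria. Sections IV and V treat Stackelberg equilibria on series-parallel and on arbitrary networks. Section VI derives bounds on thresholds, and Section VII gives numerical values.

## II. Definitions and previous results

### A. Networks with horizontal queues

A network is a finite directed graph with one origin and one destination. A route $P$ is a simple path between them, and every link lies on a route. Link $e$ has capacity $c_e$ and a latency function in the HQSF class of [7], [8]. In free flow, its latency is a constant $a_e>0$. In congestion, its latency $\ell_e(\cdot,1)$ is a continuous decreasing bijection from $(0,c_e)$ onto $(a_e,\infty)$.

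We describe the state of a link by its *delay* $d_e\ge0$, which is its latency minus $a_e$. The congestion flow at delay $u$ is
$$\hat x_e(u)=\ell_e(\cdot,1)^{-1}(a_e+u),\qquad \hat x_e(0)=c_e .$$

*Definition 1: Profile*

A profile is a continuous, strictly decreasing function $g:[0,\infty)\to(0,1]$ with $g(0)=1$ and $g(\infty)=0$. A network *has profile $g$* if $\hat x_e\ge c_e\,g$ for all $e$. A profile is *regular* if it is log-convex and $g'(0)=-1/\theta$ is finite.

Every network has a profile, namely $\min_e \hat x_e/c_e$. A triangular fundamental diagram gives $\hat x_e(u)=c_e/(1+u/\theta_e)$, where $\theta_e$ is $a_e$ plus the time a congestion wave takes to cross the link. A network of such links has the regular profile $1/(1+u/\theta)$, with $\theta=\min_e\theta_e$.

Let $a_{\min}$ be the smallest free-flow latency of a route. The *detour* of route $P$ is $b_P=\sum_{e\in P}a_e-a_{\min}$. A flow $f=(f_P)\ge0$ has value $|f|=\sum_Pf_P$ and link flows $f_e=\sum_{P\ni e}f_P$. It is feasible if $f_e\le c_e$ for all $e$. Its *mean detour* is
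$$\bar b(f)=\frac1{|f|}\sum_Pf_Pb_P .$$
For a vector of delays $d$, write $d_P=\sum_{e\in P}d_e$, and define the *excess latency*
$$\tau(d)=\min_P\,(b_P+d_P).$$

### B. Stackelberg routing game

Throughout, $r>0$ is the demand, $\alpha\in[0,1)$ is the compliance rate, and $\beta=1-\alpha$.

*Definition 2: Equilibrium*

An equilibrium of the instance $(r,\alpha)$ consists of a compliant flow $s$ of value $\alpha r$, a non-compliant flow $t$ of value $\beta r$, and delays $d\ge0$, such that $x=s+t$ satisfies:

1. $x_e\le \hat x_e(d_e)$ for every link;
2. if $d_e>0$, then $x_e=\hat x_e(d_e)$ and $t_e>0$;
3. if $t_P>0$, then $b_P+d_P=\tau(d)$.

For $\alpha=0$, this is a Nash equilibrium.

*Remark 1:* The requirement $t_e>0$ prevents the leader from closing a link by jamming it with a negligible flow. It implies $d_e\le\tau(d)$ for all $e$. It is automatic when $\alpha=0$. Among our results, only the lower bound of Theorem 4 depends on it.

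*Definition 3: Reserve factor*

Fix a profile $g$, a class $\mathcal N$ of graphs, and $D>0$. The reserve factor $\rho^{\mathcal N}_\alpha(D)$ is the supremum of $|f|/r$ over

- all networks in $\mathcal N$ with profile $g$,
- all feasible flows $f$ with $\bar b(f)\le D$, and
- all demands $r$ such that $(r,\alpha)$ has no equilibrium.

Thus an equilibrium exists whenever more than $\rho_\alpha^{\mathcal N}(D)$ times the demand can be routed with mean detour at most $D$, and no smaller factor has this property. We consider parallel, series-parallel and arbitrary networks, so that
$$\rho_\alpha^{\rm par}\le\rho_\alpha^{\rm sp}\le\rho_\alpha^{\rm all}.$$

### C. The renewal function of a profile

The function $F=1-g$ is a distribution function. Its renewal function is $U=\sum_{n\ge0}F^{*n}$. On $[0,\infty)$, $U$ is finite, continuous, strictly increasing and unbounded. The measure $dU$ has a unit atom at $0$. Since $F*dU=U-1$,
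$$\int_{[0,u]}g(u-v)\,dU(v)=1\qquad(u\ge0).\tag{1}$$
We use one theorem of Brown [5]: if $F$ has decreasing failure rate, that is, if $g$ is log-convex, then $U$ is concave on $[0,\infty)$.

Define
$$W(T)=\int_0^TU(u)\,du,\qquad R_\alpha(T)=\alpha+\beta U(T),\qquad D_\alpha(T)=T-\frac{\beta W(T)}{R_\alpha(T)}.\tag{2}$$
We have $D_\alpha(T)=\int_0^T\big(1-\beta U(u)/R_\alpha(T)\big)\,du$. The integrand is positive for $u<T$ and increases to $1$ as $T$ grows. Hence $D_\alpha$ is an increasing bijection of $[0,\infty)$. We denote its inverse by $T_\alpha$.

For $g(u)=e^{-u/\theta}$, we have $U(T)=1+T/\theta$ and $W(T)=T+T^2/(2\theta)$.

## III. Existence of Nash equilibria

### A. A potential on delays

For a demand $q>0$, let
$$\Phi(d)=\sum_e\int_0^{d_e}\hat x_e(u)\,du,\qquad \Psi(d)=\Phi(d)-q\,\tau(d).$$
This is the dual form of the traffic assignment potential, used for vertical queues by Nesterov and de Palma [9]. Here $\Phi$ is concave, and $\Psi$ can be unbounded below. We therefore look for a local minimum, inside the compact set
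$$K_T=\{d:\ 0\le d_e\le T\text{ for all }e,\ \tau(d)\le T\}.$$

*Lemma 1:* Let $T>0$, and suppose that $\Phi(d)>qT$ whenever $\tau(d)=T$. Then every minimizer $d$ of $\Psi$ on $K_T$ satisfies $\tau(d)<T$ and is the delay vector of a Nash equilibrium with demand $q$.

*Proof:* Since $\Psi(d)\le\Psi(0)=0$, we have $\tau(d)<T$. Replacing each $d_e$ by $\min(d_e,\tau(d))$ leaves $\tau$ unchanged, and it decreases $\Phi$ unless it changes nothing. Hence $d_e\le\tau(d)<T$ for all $e$.

It follows that $(d,\tau(d))$ is a local minimizer of the $C^1$ function $\Phi(d)-qy$ under the linear constraints $d\ge0$ and $y\le b_P+d_P$. Let $t_P\ge0$ be the Karush–Kuhn–Tucker multipliers of the route constraints. Stationarity in $y$ gives $|t|=q$. Stationarity in $d_e$ gives $t_e\le\hat x_e(d_e)$, with equality if $d_e>0$. Complementary slackness gives condition 3. ∎

*Lemma 2:* Consider a network with profile $g$, a feasible flow $f$, and $T>0$ such that
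$$|f|\,\big(T-\bar b(f)\big)>q\,W(T).\tag{3}$$
Then there is $T'\in(0,T]$ such that $\Phi(d)>qT'$ whenever $\tau(d)=T'$.

*Proof:* Let $G(u)=\int_0^ug$ for $u\ge0$, and $G(u)=0$ for $u<0$. On $[0,\infty)$, $G$ is concave, hence subadditive. If $\tau(d)=u$, then
$$\Phi(d)\ge\sum_ef_eG(d_e)\ge\sum_Pf_PG(d_P)\ge\sum_Pf_PG(u-b_P).$$
So if the conclusion fails, we have
$$\sum_Pf_PG(u-b_P)\le qu\qquad\text{for all }u\in[0,T].\tag{4}$$
Integrating (1) gives $\int_{[0,T]}G(w-v)\,dU(v)=w^+$ for every $w\le T$. Put $u=T-v$ in (4) and integrate against $dU(v)$ over $[0,T]$. We obtain
$$\sum_Pf_P(T-b_P)^+\le q\int_{[0,T]}(T-v)\,dU(v)=qW(T),$$
which contradicts (3). ∎

*Theorem 1: Existence and latency*

Consider any network with profile $g$. If a feasible flow $f$ and $T>0$ satisfy (3), then there is a Nash equilibrium with demand $q$ and latency less than $a_{\min}+T$.

*Proof:* Apply Lemma 1 with the value $T'$ given by Lemma 2. ∎

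*Remark 2:* Vertical queues correspond formally to $g\equiv1$ and $W(T)=T$. The theorem then bounds the excess latency by $|f|\bar b(f)/(|f|-q)$, which is the form of the bicriteria bound of [13].

### B. Extremal parallel networks

Identity (1) also describes the worst networks. If capacity is spread over detours according to $q\,dU$, then each new link only replaces the throughput lost on the faster ones.

*Proposition 1:* Let $T,q>0$ and $\sigma\ge0$. There are parallel networks with profile $g$ and distinct free-flow latencies, and feasible flows $f^n$ on them, such that
$$|f^n|\to qU(T)+\sigma,\qquad |f^n|\big(T-\bar b(f^n)\big)\to qW(T).$$
On each of these networks, an equilibrium with non-compliant demand $q$ must have excess latency at least $T$ and total demand less than $q+\sigma$.

*Proof:* Let $\eta=T/n$ and $\omega=\sup_u\big(g(u)-g(u+\eta)\big)$. Then $\omega>0$, and $\omega\to0$ as $n\to\infty$. Set
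$$w_0=1,\qquad w_j=U(j\eta)-U((j-1)\eta),\qquad \gamma=\frac q{1+2\omega U(T)} .$$
For $0\le j<n$, link $j$ has detour $j\eta$ and capacity $\gamma w_j$. If $\sigma>0$, add a link with detour $T$ and capacity $\sigma$. Every link has $\hat x_e=c_eg$. Let $f^n$ saturate all links. The two limits follow from the convergence of Riemann–Stieltjes sums.

Consider an equilibrium with excess latency $y$. A link $j$ with $j\eta\le y$ has delay at least $y-j\eta$. By (1), these links together carry at most
$$\gamma\sum_{j<n,\ j\eta\le y}w_j\,g(y-j\eta)\le\gamma\big(1+\omega U(T)\big)<q.$$
If $y<T$, the non-compliant flow can use no other link, which is impossible. If $y\ge T$, the total flow is less than $q+\sigma$. ∎

In particular, $W(T)$ cannot be replaced by a smaller number in Theorem 1.

*Corollary 1:* For every profile, $\rho^{\rm par}_\alpha(D)\ge R_\alpha(T_\alpha(D))$.

*Proof:* Take $0<T<T_\alpha(D)$, $q=\beta r$ and $\sigma=\alpha r$ in Proposition 1. The instance $(r,\alpha)$ has no equilibrium, while $|f^n|/r\to R_\alpha(T)$ and $\bar b(f^n)\to D_\alpha(T)<D$. Let $T$ increase to $T_\alpha(D)$. ∎

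*Theorem 2: Without a leader, the reserve factor does not depend on topology*

For every profile and every $D>0$,
$$\rho_0^{\rm all}(D)=\rho_0^{\rm par}(D)=U(T),\qquad\text{where}\quad T-\frac{W(T)}{U(T)}=D .$$

*Proof:* If $|f|>U(T)\,r$ and $\bar b(f)\le D$, then (3) holds with $q=r$, so Theorem 1 gives an equilibrium. Corollary 1 gives the matching lower bound. ∎

## IV. Compliance on series-parallel networks

We follow the order of the non-compliant first strategy of [8]: we place the followers, and then give the remaining capacity to the leader. The main task is to bound the capacity destroyed by the followers' queues.

*Lemma 3:* Let $g$ be log-convex and $0<T'\le T$. Let $d$ minimize $\Psi$ on $K_{T'}$, and let $S$ be a set of links that meets every route exactly once. Then
$$\sum_{e\in S}\big(c_e-\hat x_e(d_e)\big)\le q\,\big(U(T)-1\big).$$

*Proof:* For $v>0$, let $h(v)=\sum_{e\in S,\ d_e\ge v}\hat x_e(d_e-v)$. For $u>0$, obtain $d^u$ from $d$ by replacing $d_e$ with $(d_e-u)^+$ for $e\in S$. Then $d^u\in K_{T'}$ and $\tau(d^u)\ge\tau(d)-u$. Minimality of $d$ gives
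$$\int_0^uh(v)\,dv=\Phi(d)-\Phi(d^u)\le qu.\tag{5}$$
By (1) and $\hat x_e\ge c_eg$,
$$c_e\le\hat x_e(d_e)+\int_{(0,d_e]}\hat x_e(d_e-v)\,dU(v).$$
The sum to be bounded is therefore at most $\int_{(0,T]}h\,dU$.

By Brown's theorem, $dU$ has a non-increasing density $U'$ on $(0,T]$. Each set $\{U'>\lambda\}$ is an interval starting at $0$. Applying (5) to these intervals and integrating over $\lambda>0$ gives
$$\int_0^ThU'\le q\int_0^TU'=q\,\big(U(T)-1\big).\qquad∎$$

*Theorem 3: Reserve factor of series-parallel networks*

For every log-convex profile, $\alpha\in[0,1)$ and $D>0$,
$$\rho_\alpha^{\rm sp}(D)=\rho^{\rm par}_\alpha(D)=\alpha+(1-\alpha)\,U\big(T_\alpha(D)\big).$$

*Proof:* The lower bound is Corollary 1. For the upper bound, let $T=T_\alpha(D)$ and $q=\beta r$. Suppose that $|f|>R_\alpha(T)\,r$ and $\bar b(f)\le D$. By (2), inequality (3) holds. Lemmas 1 and 2 give a Nash equilibrium $(t,d)$ with demand $q$, where $d$ minimizes $\Psi$ on some $K_{T'}$ with $T'\le T$.

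Let $s$ be a maximum flow for the capacities $\hat x_e(d_e)-t_e$. Every route then contains a link with $s_e+t_e=\hat x_e(d_e)$.

In a series-parallel network, a set of links that meets every route contains a set that meets every route exactly once (compare [1]). This follows by induction. In a parallel composition, take the union of the sets found in the two components. In a series composition, the given set must meet every route of one component, so we use that component.

Let $S$ be such a set of saturated links. By Lemma 3,
$$|s|+q=\sum_{e\in S}\hat x_e(d_e)\ge\sum_{e\in S}c_e-q\big(U(T)-1\big)\ge|f|-q\big(U(T)-1\big).$$
Hence $|s|\ge|f|-qU(T)>\alpha r$. The flow $s$ vanishes on congested links, since these have no remaining capacity. Scaling $s$ down to value $\alpha r$ therefore gives an equilibrium $(s,t,d)$. ∎

*Corollary 2:* For a regular profile, as $D\to0$,
$$\rho_0^{\rm all}(D)-1\sim\sqrt{\frac{2D}\theta},\qquad \rho_\alpha^{\rm sp}(D)-1\sim\frac{1-\alpha}{\alpha}\cdot\frac D\theta\quad\text{for fixed }\alpha\in(0,1).$$

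*Proof:* From $1+F\le U\le\sum_nF^n=1/g$, we get $U(T)=1+T/\theta+o(T)$. Hence
$$R_\alpha(T)D_\alpha(T)=\alpha T+\frac{\beta T^2}{2\theta}+o(T^2).$$
So $T_0(D)\sim\sqrt{2\theta D}$, and $T_\alpha(D)\sim D/\alpha$ for $\alpha>0$. Substitute in Theorems 2 and 3. ∎

## V. Compliance on arbitrary networks

In this section, $g$ is regular and $\alpha\in[0,1)$ is fixed. We show that the square root of Corollary 2 persists on arbitrary networks.

### A. Upper bound

The leader plays a multiple of $f$, as in the Scale strategy of Roughgarden [12].

*Proposition 2:* As $D\to0$, $\rho_\alpha^{\rm all}(D)-1\le(1+o(1))\sqrt{2\beta D/\theta}$.

*Proof:* Let $\rho=|f|/r>1$ and $\bar b(f)\le D$. Put $s=(\alpha/\rho)f$, so that $c_e-s_e\ge\beta c_e$. Convexity gives $1-g(u)\le u/\theta$, and therefore
$$\hat x_e(u)-s_e\ge(c_e-s_e)\Big(1-\frac u{\beta\theta}\Big).$$
Fix $\theta'<\beta\theta$. Choose $u_0>0$ such that $1-u/(\beta\theta)\ge e^{-u/\theta'}$ on $[0,u_0]$.

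Form an auxiliary network with congestion flows $\hat x_e(u)-s_e$ on $[0,u_0]$, continued beyond $u_0$ by exponential decay at rate $1/\theta'$. This network has profile $e^{-u/\theta'}$. The flow $f-s$ is feasible in it, has value $(\rho-\alpha)r$, and has mean detour at most $D$.

Let $T=\sqrt{2\theta'D}$, so that $D<T<u_0$ for small $D$. For the auxiliary profile, $W(T)=T+D$. Hence (3) holds for $f-s$ and $q=\beta r$ as soon as
$$\rho-1>\frac{2\beta D}{T-D}.$$
Theorem 1 then gives a Nash equilibrium $(t,d)$ of the auxiliary network with all delays below $u_0$. So $(s,t,d)$ is an equilibrium of the original network. The right-hand side above is asymptotic to $\beta\sqrt{2D/\theta'}$. Let $\theta'$ increase to $\beta\theta$. ∎

### B. A network in which every follower is slow

We build a network in which the leader cannot find a favorable set of routes for the followers. It nests graphs similar to the generalized Braess graphs of [10]. Graphs of that kind were used against Stackelberg strategies in [4].

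Fix integers $k\ge2$ and $L\ge1$, a number $\eta>0$, and a capacity $M\ge k^L$. Let $H_0$ be a single link of capacity $1$. To build $H_j$, take $k$ copies of $H_{j-1}$ with a common origin and with destinations $u_1,\dots,u_k$. Add nodes $v_1,\dots,v_k$, a new destination, and the following links:

- *straight links* $u_i\to v_i$, of capacity $k^{j-1}$;
- *shortcuts* $u_i\to v_{i'}$ for all $i<i'$, of capacity $M$;
- *exit links* from each $v_i$ to the destination, of capacity $k^{j-1}$.

Straight links have free-flow latency $1+\eta$, and all other links have free-flow latency $1$. Every link has $\hat x_e=c_eg$. The network $H_j$ has capacity $k^j$, and each of its routes has $2j+1$ links.

We call a copy of $H_j$ inside $H_L$ a *block of level $j$*. For such a block $B$, let $p(B)$ be the smallest latency of a route of $B$, minus $2j+1$.

*Lemma 4:* Let $H_L$ be a two-terminal subnetwork of an acyclic network at equilibrium, with no congested shortcut. Suppose that it carries a total flow of at least $(1-\sigma)k^L$ and a non-compliant flow $yk^L>0$. Then
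$$p(H_L)\ge Lk\eta\Big(\frac12-\frac1{2\sqrt{Ly}}-\frac{k\sigma}y\Big).$$

*Proof:* A route of $H_L$ crosses one block of each level. Let $Z_j\in\{1,\dots,k\}$ be the position of its block of level $j-1$ inside its block $B_j$ of level $j$. The vector $Z$ identifies the first link of the route, and $B_j$ depends only on $Z_{j+1},\dots,Z_L$.

Let $\mu$ be the law of $Z$ for a route drawn from the non-compliant flow. First links have capacity $1$, so $\mu$ is at most $1/y$ times the uniform law on $\{1,\dots,k\}^L$.

For a block $B$, let $I_B$ be the set of positions whose straight link carries non-compliant flow. If $Z_j\in I_{B_j}$, let $N_j$ be the rank of $Z_j$ in $I_{B_j}$, in increasing order. Otherwise, let $N_j=k$.

*First, we bound the latency gained at each level.* Let $B$ have sub-blocks $B^1,\dots,B^k$, and let $\delta_i$ be the delay of its $i$-th exit link. A non-compliant route is shortest within each block that it crosses. Hence
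$$p(B)\ge p(B^i)+\eta+\delta_i\qquad(i\in I_B).$$
The shortcuts are in free flow, so $p(B)\le p(B^i)+\delta_{i'}$ for $i<i'$. Together, these give $p(B^i)\ge p(B^{i'})+\eta$ for $i<i'$ in $I_B$. If $i$ has rank $m$ in $I_B$, it follows that $p(B)\ge p(B^i)+m\eta$.

Also, $p(B)\ge p(B^i)$ whenever $B^i$ carries non-compliant flow. Summing over the levels of any non-compliant route gives
$$p(H_L)\ge\eta\sum_{j=1}^L\big(N_j-k\,\mathbf 1\{Z_j\notin I_{B_j}\}\big).\tag{6}$$

*Second, we bound the flow on shortcuts.* Consider a block of level $j$ with total flow $X$, and fix $i<k$. Every route of the block uses one of the first $i$ sub-blocks or one of the last $k-i$ exit links. It uses both exactly when it takes a shortcut from a position at most $i$ to a position above $i$. These shortcuts therefore carry at most $k^j-X$.

Summing over $i$ and over the blocks of level $j$, the shortcuts of that level carry at most $k\sigma k^L$. A non-compliant route with $Z_j\notin I_{B_j}$ takes one of them. Hence
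$$\mu(Z_j\notin I_{B_j})\le k\sigma/y.\tag{7}$$

*Third, we show that the ranks are large on average.* Under the uniform law, let $m_j$ be the conditional mean of $N_j$ given $Z_{j+1},\dots,Z_L$. Then $m_j\ge(1+\dots+k)/k>k/2$. The variables $N_j-m_j$ are orthogonal, and each has variance at most $k^2/4$. By the bound on $\mu$ and the Cauchy–Schwarz inequality,
$$\Big|\mathbb E_\mu\sum_j(N_j-m_j)\Big|\le\frac k2\sqrt{L/y}.$$
Thus $\mathbb E_\mu\sum_jN_j\ge Lk/2-(k/2)\sqrt{L/y}$. Take expectations in (6) and use (7). ∎

### C. Turning latency into lost capacity

Inside $H_L$, delay can be spread over many levels, and it then destroys little capacity. We add one bridge that forces two large links to bear the whole excess latency.

*Proposition 3:* For every $\lambda\in(0,1/8)$ and all sufficiently small $D$,
$$\rho_\alpha^{\rm all}(D)-1\ge\lambda\sqrt{\beta D/\theta}.$$

*Proof:* Fix $L$ so large that
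$$\kappa:=\frac14-\frac1{2\sqrt{L\beta}}>16\lambda^2.$$
Set
$$\varepsilon=\lambda\sqrt{\beta D/\theta},\qquad k=\Big\lfloor\frac\beta{8\varepsilon}\Big\rfloor,\qquad \eta=\frac DL,\qquad C=k^L.$$
Take $D$ small enough that $k\ge2$. Choose $M$ with $Mg(kD)>2C$.

The network has an origin, a destination and two nodes $w,w'$. It consists of:

- a link $e$ from the origin to $w$, followed by a copy of $H_L$ from $w$ to the destination;
- a copy of $H_L$ from the origin to $w'$, followed by a link $e'$ from $w'$ to the destination;
- a bridge $w\to w'$, with free-flow latency $2L$ and a capacity $M'$ chosen below.

The links $e$ and $e'$ have capacity $C$ and free-flow latency $1$. The congestion flow of every link is its capacity times $g$.

The bridge route has detour $0$. There are $2C$ routes that use neither the bridge nor a shortcut, and each has detour $D$. One unit on each of them is a feasible flow of value $2C$. It therefore suffices to show that the demand $r=2C(1-\varepsilon)$ has no equilibrium.

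Suppose that it has one, with excess latency $\tau$. The bridge carries $x_e+x_{e'}-r\le2\varepsilon C$. The two copies of $H_L$ carry $r-x_{e'}$ and $r-x_e$, and each of these is at least $(1-2\varepsilon)C$.

*First, the bridge is in free flow.* Let $m$ be the number of links. Choose $\tau_1>D$, independently of $M'$, such that
$$mM\,g\Big(\frac{\tau_1-D}{2L+2}\Big)<C.$$
If $\tau\ge\tau_1$, every route avoiding the bridge contains a link with delay at least $(\tau_1-D)/(2L+2)$. These routes then carry less than $C$ in total, whereas they must carry at least $2(1-2\varepsilon)C>C$. So $\tau<\tau_1$.

Choose $M'$ with $M'g(\tau_1)>2C$. By Remark 1, a congested bridge would have delay at most $\tau$, so it would carry more than $r$. This is impossible.

*Second, $\tau$ is small.* The bridge route gives $d_e+d_{e'}\ge\tau$. By convexity of $g$,
$$r\le x_e+x_{e'}\le C\big(g(d_e)+g(d_{e'})\big)\le C\big(1+g(\tau)\big).$$
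Hence $1-g(\tau)\le2\varepsilon$. As $D\to0$, this gives
$$\tau\le(2+o(1))\,\theta\varepsilon.\tag{8}$$

*Third, $\tau$ is large.* If a shortcut is congested, its delay exceeds $kD$ by the choice of $M$. Then $\tau>kD$ by Remark 1.

Otherwise, we use Lemma 4. The two copies of $H_L$ carry a non-compliant flow of at least $\beta r-2\varepsilon C\ge2C(\beta-2\varepsilon)$. So the lemma applies to one of them, with $\sigma=2\varepsilon$ and $y\ge\beta-2\varepsilon$. There $k\sigma/y\le1/4+o(1)$, and $\tau\ge p(H_L)$.

In both cases,
$$\tau\ge(\kappa-o(1))\,kD=\Big(\frac\kappa{8\lambda^2}-o(1)\Big)\theta\varepsilon.$$
Since $\kappa>16\lambda^2$, this contradicts (8) for small $D$. Hence $\rho_\alpha^{\rm all}(D)\ge1/(1-\varepsilon)>1+\varepsilon$. ∎

*Theorem 4: Reserve factor of arbitrary networks*

For every regular profile and every fixed $\alpha\in[0,1)$, with equilibria as in Definition 2,
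$$\frac18\le\liminf_{D\to0}\frac{\rho_\alpha^{\rm all}(D)-1}{\sqrt{(1-\alpha)D/\theta}}\le\limsup_{D\to0}\frac{\rho_\alpha^{\rm all}(D)-1}{\sqrt{(1-\alpha)D/\theta}}\le\sqrt2 .$$

*Proof:* Combine Propositions 2 and 3. ∎

## VI. Stackelberg thresholds

We first return to the setting of [7]. Consider a parallel network with $a_1<\dots<a_N$ and $r^{\rm NE}(1)<r\le r^{\rm NE}(N)$. Let $k$ be the last link used by the best Nash equilibrium. By [7, Proposition 6], the Stackelberg threshold is $\alpha^\star=1-r^{\rm NE}(k-1)/r$.

*Proposition 4:* If this network has profile $g$, and its system optimum has mean detour $D$, then
$$\alpha^\star\le1-\sup_{0<T\le a_k-a_1}\frac{T-D}{W(T)}.$$

*Proof:* Let $0<T\le a_k-a_1$ and $0<q<r(T-D)/W(T)$. Apply Theorem 1 with $f$ equal to the system optimum. It gives a Nash equilibrium with demand $q$ and latency below $a_k$. This equilibrium uses only the first $k-1$ links, so $q\le r^{\rm NE}(k-1)$. ∎

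When no Nash equilibrium exists, the relevant threshold is the compliance rate needed to create an equilibrium.

*Proposition 5:* Consider a series-parallel network with a regular profile. Let $f$ be a feasible flow with $\rho=|f|/r>1$ and $\bar b(f)\le\delta\theta$, where $\delta>0$. Then $(r,\alpha)$ has an equilibrium whenever
$$\alpha>\frac{2\rho\delta-(\rho-1)^2}{2\rho\delta+2(\rho-1)}.$$
For the exponential profile, each $\alpha\ge0$ below this bound fails on some parallel network satisfying these assumptions.

*Proof:* Log-convexity gives $g(u)\ge e^{-u/\theta}$, so the network also has the exponential profile. For that profile, (2) and Theorem 3 show that $z=\rho^{\rm sp}_\alpha(\delta\theta)-1$ solves $z^2+2\alpha z=2\beta\delta(1+z)$. Thus
$$z=\sqrt{(\alpha-\beta\delta)^2+2\beta\delta}-(\alpha-\beta\delta).\tag{9}$$
The stated inequality is equivalent to $\rho-1>z$. If $\rho-1<z$, Corollary 1 gives a parallel network without an equilibrium, and we scale its flow down to value $\rho r$. ∎

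## VII. Numerical results

The table evaluates (9), which is the reserve as a fraction of the demand.

| $D/\theta$ | $\alpha=0$ | $\alpha=0.1$ | $\alpha=0.25$ | $\alpha=0.5$ |
|---|---|---|---|---|
| 0.005 | 10.5% | 3.9% | 1.5% | 0.5% |
| 0.02 | 22.1% | 12.5% | 5.7% | 2.0% |
| 0.1 | 55.8% | 41.4% | 25.0% | 10.0% |

These are the exact worst-case values for the exponential profile. They are upper bounds for every regular profile, including the triangular one. The column $\alpha=0$ applies to all networks, and the other columns apply to series-parallel networks.

For example, a mean detour of 2% of $\theta$ can require a reserve of 22% under selfish routing. On a series-parallel network with half of the demand compliant, a reserve just above 2% suffices.

## VIII. Discussion and concluding remarks

Under selfish routing, the worst-case capacity loss is already attained on parallel links, and the renewal function of the profile gives its exact value. For regular profiles and small detours, the effect of a leader depends on topology. On series-parallel networks, any fixed positive compliance rate reduces the reserve from order $\sqrt D$ to order $D$. On arbitrary networks, it reduces the worst-case reserve only by a factor of order $\sqrt{1-\alpha}$.

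These results concern the existence of static equilibria for one origin and one destination. They do not say which equilibrium drivers reach. We have not determined the exact constant in Theorem 4 for $\alpha>0$. We also do not know whether its lower bound holds when the leader may jam links that no follower uses.
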